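# A Short Computation of the Bilinearity Rank of Cones of Positive Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bilinearity rank of a proper cone counts the linearly independent bilinear identities that follow from complementary slackness. Noyan, Papp, Rudolf and Alizadeh proved that it is four for the cone of polynomials of degree at most $2n$ nonnegative on the real line ($n\ge1$), and two for polynomials of degree at most $m$ nonnegative on a half-line or an interval $[a,b]$ ($m\ge1$, $a<b$). We give a short, self-contained proof. Testing an identity on the polynomials $x^i(x-t)^2$ shows that each diagonal of its matrix, padded with zeros, is an arithmetic progression, and this leaves four free parameters. The same idea shows that the cone of Müntz polynomials nonnegative on $(0,\infty)$ has rank two for every choice of two or more distinct real exponents.

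**Keywords.** Complementary slackness, positive polynomials, bilinearity rank, Lyapunov rank, Müntz polynomials

## Introduction

In linear, second order cone and semidefinite programming, the optimality condition $\langle\mathbf p,\mathbf s\rangle=0$ can be split into as many bilinear equations as the cone has dimensions. Primal-dual algorithms are built on these equations. Noyan, Papp, Rudolf and Alizadeh [4, 6] showed that positive polynomials behave differently. There are exactly four independent equations over the real line, for every even degree bound of at least two. There are exactly two over an interval or a half-line, for every positive degree bound. The purpose of this paper is to reprove their theorem using little more than comparison of coefficients.

The difficult half of the theorem is the upper bound. In [4] it is obtained by pairing polynomials such as $\prod_k(x-t_k)^2$ with moment vectors, and computing the dimension of the span of the resulting rank-one matrices. This takes three triangularity arguments: one for the line, and one for each parity of the degree on an interval. Each has its own basis of multivariate polynomials, linear order and case analysis. Cubics need a separate rank computation. The lower bound in [4] uses the extreme rays of the moment cone [3]. (Theorem numbers and comparisons refer to the 2009 version [4]; we have not compared the text of the journal version [6].)

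Later, Gowda and Tao [1] identified the bilinearity rank, also called the Lyapunov rank, with the dimension of the Lie algebra of the automorphism group of the cone; see also [7]. This suggests a second route, through the extreme rays of the moment cone and the classical description of the automorphisms of the rational normal curve [2]. Our proof needs none of these results.

We keep from [4] the idea of pairing a polynomial with the moment vector of one of its roots, but we use the trinomials $x^i(x-t)^2$. Three terms give a three-term recurrence along the diagonals of the unknown matrix, which can be solved by inspection. To our knowledge this argument is new. The other ingredients are known. The identities themselves were found in [4]. We verify them by differentiating symmetries of the cone, which is the easy direction of the theorem in [1]. The passage from an interval to a half-line is a classical substitution, also used in [4].

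Section 1 contains the definitions, and Section 2 introduces the cones. Section 3 proves the theorem. It also treats Müntz polynomials, removing the assumptions of generic exponents and of at least five terms made in [4, Theorem 31]. Section 4 derives the ranks for trigonometric and exponential polynomials.

### Notation

Throughout, $m\ge1$ is an integer. A polynomial $p(x)=\sum_{i=0}^m p_ix^i$ is identified with its coefficient vector $\mathbf p\in\mathbb R^{m+1}$. Indices of vectors and matrices start at $0$, and $\mathbf e_0,\dots,\mathbf e_m$ is the standard basis. We write $\mathbf c(t)=(1,t,\dots,t^m)^\top$, so that $\langle\mathbf p,\mathbf c(t)\rangle=p(t)$.

## 1 Bilinear Complementarity Relations

Let $\mathcal K\subset\mathbb R^{m+1}$ be a proper cone (closed, convex, pointed, and with nonempty interior). Its dual is $\mathcal K^*=\{\mathbf s\mid\langle\mathbf p,\mathbf s\rangle\ge0\text{ for all }\mathbf p\in\mathcal K\}$.

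**Definition 1** ([4]) *The* complementarity set *of $\mathcal K$ is*
$$C(\mathcal K)=\{(\mathbf p,\mathbf s)\in\mathcal K\times\mathcal K^*\mid\langle\mathbf p,\mathbf s\rangle=0\}.$$
*A bilinear form $\mathbf p^\top Q\mathbf s$ that vanishes on $C(\mathcal K)$ is a* bilinear complementarity relation, *or briefly a* relation, *for $\mathcal K$. The dimension $\beta(\mathcal K)$ of the space of relations is the* bilinearity rank. *The cone is* bilinear *if $\beta(\mathcal K)\ge m+1$.*

The following standard fact is Lemma 9 of [4]; we include its proof.

**Lemma 2** *If $A$ is a nonsingular matrix, then $\beta(A\mathcal K)=\beta(\mathcal K)$.*

**Proof.** Since $\langle A\mathbf p,A^{-\top}\mathbf s\rangle=\langle\mathbf p,\mathbf s\rangle$, the map $(\mathbf p,\mathbf s)\mapsto(A\mathbf p,A^{-\top}\mathbf s)$ takes $C(\mathcal K)$ onto $C(A\mathcal K)$. Composition with this map is a linear bijection from the relations for $A\mathcal K$ to those for $\mathcal K$. ■

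## 2 Cones of Positive Polynomials

**Definition 3** *For $I=[0,\infty)$, or $I=[a,b]$ with $a<b$, let $\mathcal P^I_{m+1}$ be the cone of polynomials of degree at most $m$ that are nonnegative on $I$. For even $m$, let $\mathcal P_{m+1}$ be the corresponding cone for $I=\mathbb R$.*

These cones are proper. If $\mathcal K$ is one of them and $t\in I$, then $\mathbf c(t)\in\mathcal K^*$ by definition. Therefore
$$\mathbf p\in\mathcal K,\quad t\in I,\quad p(t)=0\quad\Longrightarrow\quad(\mathbf p,\mathbf c(t))\in C(\mathcal K).\tag{1}$$

Intervals need no separate treatment.

**Lemma 4** *For all $a<b$ we have $\beta(\mathcal P^{[a,b]}_{m+1})=\beta(\mathcal P^{[0,\infty)}_{m+1})$.*

**Proof.** The linear map
$$(Ap)(x)=(1+x)^m\,p\Big(\frac{a+bx}{1+x}\Big)$$
sends the space of polynomials of degree at most $m$ injectively into itself, so it is nonsingular. As $x$ runs through $[0,\infty)$, the argument of $p$ runs through $[a,b)$. Hence $Ap\ge0$ on $[0,\infty)$ if and only if $p\ge0$ on $[a,b]$, and Lemma 2 applies. ■

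Similarly, a substitution $x\mapsto a\pm x$ reduces any closed half-line to $[0,\infty)$.

## 3 Main Results

All the relations will be combinations of the four forms
$$B_1=\sum_{i=0}^m p_is_i,\qquad B_2=\sum_{i=0}^m i\,p_is_i,\qquad B_3=\sum_{i=1}^m i\,p_is_{i-1},\qquad B_4=\sum_{i=0}^{m-1}(m-i)\,p_is_{i+1}.$$
These are linearly independent: $B_1$ and $B_2$ are not proportional, and $B_3$ and $B_4$ each occupy a diagonal of their own.

### 3.1 Upper bounds

**Theorem 5** *Let $\mathcal K$ be $\mathcal P^{[0,\infty)}_{m+1}$, or $\mathcal P_{m+1}$ with $m$ even. Every relation for $\mathcal K$ is a linear combination of $B_1,B_2,B_3,B_4$.*

**Proof.** Let $Q=(q_{i,j})$ be the matrix of a relation, and put $q_{i,j}=0$ for integers $j<0$ and $j>m$.

For $0\le i\le m-2$ and $t>0$, let $f(x)=x^i(x-t)^2$. We claim that $\mathbf f^\top Q\,\mathbf c(t)=0$. On the half-line, and on the line for even $i$, this follows from (1). On the line with $i$ odd we have $1\le i\le m-3$, and $4f$ is the difference of the two polynomials $x^{i-1}(x\pm1)^2(x-t)^2$, to both of which (1) applies.

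Since $f=t^2x^i-2t\,x^{i+1}+x^{i+2}$, the claim reads
$$\sum_{j\in\mathbb Z}\big(q_{i,j}-2q_{i+1,j+1}+q_{i+2,j+2}\big)\,t^{j+2}=0\qquad\text{for all }t>0.$$
All coefficients of this polynomial in $t$ must vanish. In other words, for every integer $k$ the diagonal
$$q_{0,k},\ \ q_{1,k+1},\ \ \dots,\ \ q_{m,k+m}$$
is an arithmetic progression. (For $m=1$ this holds trivially.)

- If $|k|\ge2$, the progression begins or ends with two zeros, so it is zero.
- If $k=0$, then $q_{i,i}=\alpha_1+\alpha_2i$ for some $\alpha_1,\alpha_2$.
- If $k=-1$, the first term is zero, so $q_{i,i-1}=\alpha_3i$ for some $\alpha_3$.
- If $k=1$, the last term is zero, so $q_{i,i+1}=\alpha_4(m-i)$ for some $\alpha_4$.

Thus $\mathbf p^\top Q\mathbf s=\alpha_1B_1+\alpha_2B_2+\alpha_3B_3+\alpha_4B_4$. ■

On the half-line, each of the two ends removes one parameter.

**Corollary 6** *Every relation for $\mathcal K=\mathcal P^{[0,\infty)}_{m+1}$ is a linear combination of $B_1$ and $B_2$.*

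**Proof.** For $\mathbf p\in\mathcal K$ we have $p_0=p(0)\ge0$ and $p_m=\lim_{x\to\infty}x^{-m}p(x)\ge0$, so $\mathbf e_0,\mathbf e_m\in\mathcal K^*$. All monomials lie in $\mathcal K$. Hence $(\mathbf e_1,\mathbf e_0)$ and $(\mathbf e_{m-1},\mathbf e_m)$ belong to $C(\mathcal K)$. In the preceding proof this gives $\alpha_3=q_{1,0}=0$ and $\alpha_4=q_{m-1,m}=0$. ■

### 3.2 Lower bounds

**Theorem 7** *For all integers $n,m\ge1$ and all real $a<b$,*
$$\beta(\mathcal P_{2n+1})=4\qquad\text{and}\qquad\beta(\mathcal P^{[0,\infty)}_{m+1})=\beta(\mathcal P^{[a,b]}_{m+1})=2.$$
*In particular, these cones are bilinear only when $n=1$, respectively $m=1$.*

**Proof.** By Theorem 5, Corollary 6 and Lemma 4, it suffices to show that $B_1,B_2$ are relations on the half-line, and that $B_1,\dots,B_4$ are relations on the line, where $m=2n$.

Let $(\mathbf p,\mathbf s)\in C(\mathcal K)$. Then $B_1=0$ by definition. If $\mathbf u(\varepsilon)$, $\varepsilon\in\mathbb R$, is a differentiable curve in $\mathcal K$ with $\mathbf u(0)=\mathbf p$, then $\langle\mathbf u(\varepsilon),\mathbf s\rangle$ is nonnegative and vanishes at $\varepsilon=0$. Therefore $\langle\mathbf u'(0),\mathbf s\rangle=0$. Consider the three curves
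$$p(e^\varepsilon x),\qquad p(x+\varepsilon),\qquad\sum_{i=0}^m p_ix^i(1+\varepsilon x)^{m-i}.$$
The first lies in $\mathcal K$ both for the half-line and for the line. For the line, the second clearly lies in $\mathcal K$. So does the third, because $m$ is even and it equals $(1+\varepsilon x)^mp\big(x/(1+\varepsilon x)\big)$ wherever $1+\varepsilon x\ne0$. The derivatives at $\varepsilon=0$ are
$$\sum_i i\,p_ix^i,\qquad\sum_i i\,p_ix^{i-1},\qquad\sum_i(m-i)\,p_ix^{i+1}.$$
Pairing them with $\mathbf s$ gives $B_2=0$, $B_3=0$ and $B_4=0$, respectively. ■

This completes the proof of the main theorem of [4] (Theorems 22, 24, 26, 28 and 29, and Corollary 35 there).

**Remark 8** The relations on $[a,b]$ can also be read off. For the map $A$ of Lemma 4, the chain rule gives
$$(b-a)\,x\,(Ap)'=A\big((x-a)(mp+(b-x)p')\big).$$
Since $B_2=\langle xp',\mathbf s\rangle$, the bijection in Lemma 2 carries $(b-a)B_2$ to $-amB_1+(a+b)B_2-abB_3+B_4$, and it fixes $B_1$. So $B_1$ and $(a+b)B_2-abB_3+B_4$ form a basis of the relations for $\mathcal P^{[a,b]}_{m+1}$, in agreement with [4, (19a), (19b)].

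### 3.3 Müntz polynomials

For real exponents $\lambda_0<\dots<\lambda_m$, consider the proper cone
$$\mathcal P^{\boldsymbol\lambda}=\Big\{\mathbf p\in\mathbb R^{m+1}\ \Big|\ p(x)=\sum_{i=0}^m p_ix^{\lambda_i}\ge0\text{ for all }x>0\Big\}.$$
For $\lambda_0>0$ this is the cone studied in [4]. We replace $x^i(x-t)^2$ by a trinomial from the arithmetic-geometric mean inequality, a familiar source of nonnegative polynomials [5].

**Theorem 9** *For every $m\ge1$ and all real $\lambda_0<\dots<\lambda_m$ we have $\beta(\mathcal P^{\boldsymbol\lambda})=2$.*

**Proof.** The independent forms $\sum_ip_is_i$ and $\sum_i\lambda_ip_is_i$ are relations. The second comes from the curve $p(e^\varepsilon x)$, as in Theorem 7.

Conversely, let $Q$ be the matrix of a relation, and put $g_i(t)=\sum_jq_{i,j}t^{\lambda_j-\lambda_i}$. For $0\le i\le m-2$, write $\lambda_{i+1}=\theta\lambda_i+(1-\theta)\lambda_{i+2}$ with $0<\theta<1$. For $t>0$, the function
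$$\theta\,(x/t)^{\lambda_i}-(x/t)^{\lambda_{i+1}}+(1-\theta)(x/t)^{\lambda_{i+2}}$$
is nonnegative on $(0,\infty)$ by the weighted arithmetic-geometric mean inequality, and it vanishes at $x=t$. Pairing it with the dual vector $(t^{\lambda_0},\dots,t^{\lambda_m})^\top$ gives
$$g_{i+1}(t)=\theta g_i(t)+(1-\theta)g_{i+2}(t).$$
Distinct real powers of $t$ are linearly independent on $(0,\infty)$. Hence, for each real $\kappa$, the coefficient of $t^\kappa$ in $g_i$ is an affine function of $\lambda_i$, for $i=0,\dots,m$.

The limits of $x^{-\lambda_0}p(x)$ at $0$ and of $x^{-\lambda_m}p(x)$ at $\infty$ show that $\mathbf e_0$ and $\mathbf e_m$ are in the dual cone. So $q_{1,0}=q_{m-1,m}=0$, as in Corollary 6. Thus $g_0$ and $g_1$ contain no negative powers of $t$, while $g_{m-1}$ and $g_m$ contain no positive powers. For $\kappa\ne0$ the affine function therefore has two zeros and vanishes identically, so $Q$ is diagonal. The case $\kappa=0$ gives $q_{i,i}=\alpha_1+\alpha_2\lambda_i$. ■

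## 4 Trigonometric and Exponential Polynomials

The remaining cones named in the abstract of [4] are reached by the usual substitutions, as in Section 5 of that paper.

**Corollary 10** *Let $n,m\ge1$.*

1. *The cone of trigonometric polynomials of degree at most $n$ that are nonnegative on $\mathbb R$ has bilinearity rank $4$.*
2. *The cone of cosine polynomials of degree at most $m$ that are nonnegative on $\mathbb R$ has bilinearity rank $2$.*
3. *For any integer $\ell$, the cone of functions $\sum_{k=0}^mp_ke^{(\ell+k)\varphi}$ that are nonnegative for all real $\varphi$ has bilinearity rank $2$. The same holds if nonnegativity is required only for $\varphi\ge0$.*

**Proof.** If $\varphi=2\arctan x$ and $|k|\le n$, then
$$(1+x^2)^ne^{\mathrm ik\varphi}=(1+\mathrm ix)^{n+k}(1-\mathrm ix)^{n-k}.$$
So $r\mapsto(1+x^2)^n\,r(2\arctan x)$ maps trigonometric polynomials of degree at most $n$ injectively to polynomials of degree at most $2n$. It is bijective by a dimension count. By continuity and periodicity it carries the first cone onto $\mathcal P_{2n+1}$.

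Likewise, $p\mapsto p(\cos\varphi)$ is a linear bijection that carries $\mathcal P^{[-1,1]}_{m+1}$ onto the second cone.

In the third case, divide by $e^{\ell\varphi}$ and substitute $x=e^\varphi$, respectively $x=e^\varphi-1$, to obtain $\mathcal P^{[0,\infty)}_{m+1}$. Lemma 2 and Theorem 7 now give all three claims. ■

## 5 Conclusion

The proof shows why the bilinearity rank of these cones does not grow with the degree. A double root forces each diagonal of a relation to be an arithmetic progression, and the degree bound leaves only three diagonals, with one, two and one free parameters. On a half-line the two ends remove the two outer diagonals. The argument uses no description of the moment cone, and it does not distinguish between even and odd degrees on an interval.
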